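# FINITE-STEP FLOW CRITICS: NEAR-TIGHT HORIZON BOUNDS FOR THE EULER READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow critic estimates a value by integrating a velocity field and averaging the endpoints. Exact integration of the population field returns the mean of the Bellman target, but implementations take $K$ Euler steps. We determine the resulting policy-evaluation error when the field and the average are exact. Let utilities be bounded by one, let the horizon $H=1/(1-\gamma)$ exceed an absolute constant, and let the source be Gaussian with standard deviation $s\le K$. For $K\ge2$ uniform steps, the worst-case limiting error is $\min\{H,(H^2/s+sH)/K\}$, up to a factor $O(\log^3K)$. A unit source therefore has error of order $H^2/K$ at large $K$, and the choice $s=\sqrt H$ reduces it to $H^{3/2}/K$, up to logarithms. No Euler grid whose last noise level is at most a small multiple of $\sqrt H/\log^4(eK)$ improves on the latter order. When $H$ is a large multiple of $\max\{1,sK\}$, the uniform-grid critic can miss a catastrophe of constant probability, and policy evaluation can have three fixed points.

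## 1 INTRODUCTION

Flow matching (Lipman et al., 2023) is now used to train critics as well as policies (Agrawalla et al., 2026a; Dong et al., 2026). UniQ (Anonymous, 2027) applies it to offline safe reinforcement learning. Its critic fits a scalar flow to a random one-step Bellman target and reports the mean endpoint. Proposition 1 of that paper shows that the exact flow preserves the Bellman update. Its Corollary 1 then bounds the value error by $H$ times the error of one update. The algorithm, however, uses finitely many Euler steps, and the analysis leaves their effect as an unspecified numerical term.

We ask how much of this guarantee survives discretization. A single Euler step returns the exact mean, and so does the exact ODE. Between these extremes, the endpoint mean is a nonlinear functional of the target law that can underweight the less likely outcome. This bias remains with infinite data, a perfect network, and infinitely many source samples. Bootstrapping then feeds it into later targets.

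The paper makes three contributions:

- **A variance-dependent bound for one backup.** For any bounded target, $K\ge2$ uniform steps have bias at most $(s+\mathrm{Var}(Y)/s)/K$, up to logarithms. No density or smoothness is assumed. Two-point targets show that both terms are needed (Theorem 1).
- **The horizon dependence of the value error.** We give upper and lower bounds for uniform grids that match up to $O(\log^3K)$ when $s\le K$ and $H$ is large (Theorem 2). Tuning the source reaches order $H^{3/2}/K$. This order cannot be improved by any Euler grid that integrates to a sufficiently small noise level (Theorem 3).
- **Failure at long horizons.** When $H$ is much larger than the first noise level, the readout can select the atom closest to the mean. This hides large costs and destroys uniqueness of the fixed point (Proposition 1 and Corollary 1).

**Related Work.** Existing analyses bound the distributional error of ODE samplers (Benton et al., 2024; Huang et al., 2024; Li et al., 2024; Stéphanovitch, 2026). Agrawalla et al. (2026b) show that additional steps damp perturbations in a flow critic whose field is contractive. We know of no earlier lower bound for the Bellman error caused by Euler integration of the exact field. Appendix A gives a fuller comparison and identifies the ideas we borrow.

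## 2 PROBLEM SETUP AND MOTIVATION

**Policy evaluation.** Fix a policy and a safety rule. The context–action pairs $x$ then form a Markov chain with kernel $P$ and utility $g$. We consider finite chains with $|g|\le1$. Every such chain can be realized with one action per context. The value satisfies $Q=g+\gamma PQ$ and $\|Q\|_\infty\le H$.

**The Euler critic.** For a bounded target $Y$ and an independent source $E\sim\mathcal N(0,s^2)$, put $X_t=(1-t)E+tY$. The continuous minimizer of the population flow matching loss is
$$v(t,y)=\frac{\mathbb E[Y\mid X_t=y]-y}{1-t},\qquad 0\le t<1 .$$
On a grid $0=t_0<\dots<t_K=1$, define the *readout* $\mathcal R(Y)$ by
$$U_0=E,\qquad U_{k+1}=U_k+(t_{k+1}-t_k)v(t_k,U_k),\qquad \mathcal R(Y)=\mathbb E\,U_K. \tag{1}$$
The *noise level* at step $k\ge1$ is $\sigma_k=s(1-t_k)/t_k$. On the uniform grid $t_k=k/K$, the first and last positive levels are $\sigma_1=s(K-1)$ and $\sigma_{K-1}=s/(K-1)$.

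We study the iteration
$$q_{N+1}(x)=\mathcal R\big(g(x)+\gamma q_N(x')\big),\qquad x'\sim P(x,\cdot). \tag{2}$$
This is UniQ's critic update with exact fitting, exact endpoint averaging, and no target lag. For a given horizon, source, and grid, its worst-case error is
$$\mathcal E=\sup_{P,\ |g|\le1,\ \|q_0\|_\infty\le H}\ \limsup_{N\to\infty}\|q_N-Q\|_\infty .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 3 THE READOUT IN NOISE COORDINATES

Let $n=K-1$, $\theta_0=0$, and $\theta_k=1/\sigma_k$ for $1\le k\le n$. Put $\Delta_k=\theta_{k+1}-\theta_k$ for $k<n$. For an independent $Z\sim\mathcal N(0,1)$, define
$$W_k=Z+\theta_kY,\qquad m_k(w)=\mathbb E[Y\mid W_k=w]=\frac{\mathbb E[Y\phi(w-\theta_kY)]}{\mathbb E\,\phi(w-\theta_kY)}.$$
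Substituting $w_k=U_k/(s(1-t_k))$ in (1) gives
$$w_0=Z,\qquad w_{k+1}=G_k(w_k):=w_k+\Delta_km_k(w_k),\qquad U_K=m_n(w_n). \tag{3}$$
Equivalently, for $K\ge2$, the variables $u_k=\sigma_kw_k$ and $u_K=U_K$ satisfy
$$u_1=\mathbb EY+\sigma_1Z,\qquad u_{k+1}=\rho_ku_k+(1-\rho_k)m_k(w_k),\qquad \rho_k=\sigma_{k+1}/\sigma_k, \tag{4}$$
for $1\le k\le n$, with $\rho_n=0$.

Since $m_k'(w)=\theta_k\mathrm{Var}(Y\mid W_k=w)\ge0$, every $G_k$ has slope at least one. The endpoint lies in the convex hull of the support of $Y$. Hence $\|q_0\|_\infty\le H$ implies $\|q_N\|_\infty\le H$ for all $N$.

The readout commutes with translation and with change of sign, so it is exact for constant and symmetric targets. For finitely supported targets it is continuous in the locations of the atoms. When $K=1$, equation (3) gives $\mathcal R(Y)=\mathbb EY$.

## 4 MAIN RESULTS

We first bound the bias of one backup, then follow it through the Bellman iteration, and finally describe the readout at long horizons. We assume $K\ge2$ from here on. Appendices B–E contain the proofs.

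### 4.1 Bias of a Single Backup

Let $Y_b$ equal $b>0$ with probability $1/4$ and $-b$ with probability $3/4$.

**Theorem 1 (One-step bias).**

*(a) On the uniform grid, every target with $|Y-\mathbb EY|\le B$ satisfies*
$$|\mathcal R(Y)-\mathbb EY|\le\frac{C\log^3(K+B/s)}{K}\Big(s+\frac{\mathrm{Var}(Y)}s\Big).$$

*(b) On the uniform grid, if $b\ge C\sigma_{K-1}$, then*
$$\mathbb EY_b-\mathcal R(Y_b)\ge c\min\Big\{b,\ \frac{s+b^2/s}{K}\Big\}.$$

*(c) On any grid, if $b\ge C\sigma_{K-1}\log^4(eK)$, then $\mathbb EY_b-\mathcal R(Y_b)\ge cb/K$.*

Part (a) depends on the range only through a logarithm. This matters because a Bellman target can have range of order $H$ and much smaller variance. The lower bounds come from the exact trajectory that separates the two atoms. That trajectory is convex, so every Euler step taken from it lands on the side of the more likely atom. Changing the grid cannot make these errors cancel.

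### 4.2 Value Error over the Horizon

Inserting the largest one-step bias into UniQ's Corollary 1 would give a term of order $H^3/(sK)$. The correct order is smaller by a factor $H$.

**Theorem 2 (Uniform grids).** *For all $H$ and $s>0$,*
$$\mathcal E\le C\min\Big\{H,\ \frac{\log^3K}{K}\Big(\frac{H^2}s+sH\Big)\Big\}.$$
*If $H\ge C$ and $s\le K$, then*
$$\mathcal E\ge c\min\Big\{H,\ \frac1K\Big(\frac{H^2}s+sH\Big)\Big\}.$$
*The lower bound holds on chains where (2) converges to a unique fixed point from every initialization.*

The two terms have different causes. A narrow source makes the first steps too coarse for one large gamble. A wide source makes the last steps too coarse for small gambles, which can recur $H$ times.

With $s=1$, worst-case accuracy $\varepsilon\le cH$ requires $\Omega(H^2/\varepsilon)$ steps. With $s=\sqrt H$, it suffices to take $\widetilde O(H^{3/2}/\varepsilon)$ steps. The next result shows that redesigning the grid gains at most logarithmic factors.

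**Theorem 3 (Arbitrary grids).** *Let $H\ge2$. For any source scale and any grid with $\sigma_{K-1}\le c\sqrt H/\log^4(eK)$,*
$$\mathcal E\ge c\min\{H,\ H^{3/2}/K\}.$$

Some condition on the last noise level is necessary. As $\sigma_{K-1}\to\infty$, the scheme approaches the one-step readout, which outputs the mean and retains nothing else about the target law.

### 4.3 Rare Costs and Multiple Fixed Points

By (4), the first step places all particles within about $\sigma_1$ of the mean. Later steps may never reach atoms that are much farther away.

**Proposition 1 (Selection of the nearest atom).** *Let $Y$ have finite support of diameter $D$, and let $y_*$ be an atom of mass $p_*$. Suppose every other atom is farther from $\mathbb EY$ than $y_*$ is, by at least $4\Gamma>0$. Put $\varepsilon=\exp(-\Gamma^2/(2\sigma_1^2))$. On any grid, if $D\varepsilon^4\le p_*\Gamma$, then*
$$|\mathcal R(Y)-y_*|\le D(\varepsilon+\varepsilon^4/p_*).$$

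**Corollary 1.** *The following hold on any grid.*

*(a) Fix $0<p<1/2$ and let $g$ be minus the cost. Consider a cost-free action that leads to an absorbing unit-cost state with probability $p$, and to an absorbing cost-free state otherwise. Its expected discounted cost is $p\gamma H$. There are constants $c_p,C_p>0$ such that, if $H\ge C_p\max\{1,\sigma_1\}$, its limiting estimated cost is at most $3H\exp(-c_pH^2/\sigma_1^2)$.*

*(b) If $H\ge C\max\{1,\sigma_1\}$, there is a chain on which (2) has at least three fixed points. Two of them have error at least $H/32$.*

For example, take $\gamma=0.99$, $s=1$, five uniform steps, and $p=0.1$. The true cost is $9.9$, while Proposition 1 bounds the estimate by $10^{-3}$. The critic therefore ranks this action above a sure one-time cost of $1$.

Part (b) shows that the discretized Bellman operator need not be a contraction in any metric, even for a fixed policy and a frozen safety rule.

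## 5 CONCLUSION

The Bellman consistency of a flow critic does not carry over to its multistep Euler implementation. We have determined the resulting worst-case error on uniform grids up to $O(\log^3K)$, for $s\le K$ and large $H$. When only the mean is needed, the one-step readout avoids this bias. When a multistep readout is used, a source of scale $\sqrt H$ attains the best order among the grids covered by Theorem 3, up to logarithms.

Our results concern Gaussian sources, exact fields, Euler integration, and a fixed policy. The logarithmic gap and higher-order solvers remain open. We make no claim about UniQ's experiments, which use learned fields and do not report $K$ or the source scale.

## REFERENCES

B. Agrawalla, M. Nauman, K. Agrawal, and A. Kumar. floq: Training critics via flow-matching for scaling compute in value-based RL. *ICLR*, 2026a.

B. Agrawalla, M. Nauman, and A. Kumar. What does flow matching bring to TD learning? arXiv:2603.04333, 2026b.

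Anonymous. UniQ: Unified conditional flows for offline safe reinforcement learning. Submission to *ICLR*, 2027.

K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

P. Dong, C. Zheng, C. Finn, D. Sadigh, and B. Eysenbach. Value flows. *ICLR*, 2026.

D. Z. Huang, J. Huang, and Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.

G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

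F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. *ICML*, 2024.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. *ICML*, 2025.

B. Xu, S. Chen, and H. Yan. Retimed Bellman flows: Escaping the impossible triangle of velocity bootstrapping. arXiv:2609.32828, 2026.

## A EXTENDED RELATED WORK

### A.1 Flow critics

The expected-value flow critic is due to Agrawalla et al. (2026a), who use a uniform source. The recovery theorem of Agrawalla et al. (2026b) compares perturbed and unperturbed Euler trajectories. We compare the unperturbed trajectory with the Bellman mean. The fact that one evaluation at $t=0$ gives the mean is known; see Xu et al. (2026). Asadi and Littman (2017) exhibit multiple fixed points for Boltzmann backups. Their nonlinearity comes from action selection, whereas ours comes from the integrator.

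### A.2 Discretization of ODE samplers

Benton et al. (2024) control velocity error in continuous time. Huang et al. (2024) analyze Runge–Kutta schemes under derivative bounds, and Stéphanovitch (2026) obtains first-order Wasserstein rates under weak log-concavity. Li et al. (2024) prove a nearly first-order total variation rate for general bounded targets on a tailored schedule.

A total variation error of $1/K$ permits bias $H/K$ per backup and hence value error $H^2/K$. The variance dependence in Theorem 1(a) is what allows $H^{3/2}/K$.

### A.3 Techniques

Recursion (3) is the DDIM update (Song et al., 2021). Permenter and Yuan (2024) interpret that update as descent on a smoothed distance, an idea we use in Lemma 1. Wan et al. (2025) describe attraction to the mean and then to clusters for the exact flow; Proposition 1 is a discrete relative. Summing variances along a trajectory follows Azar et al. (2013).

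## B UPPER BOUND FOR ONE BACKUP

By translation and scaling, assume $s=1$, $\mathbb EY=0$, and $|Y|\le B$. Write $\mu$ for the law of $Y$ and $V=\mathbb EY^2$. Define
$$T_k=m_n\circ G_{n-1}\circ\dots\circ G_k,\qquad T_n=m_n.$$
Each $T_k$ is smooth and nondecreasing, with values in $[-B,B]$. Moreover,
$$\mathcal R(Y)=\mathbb ET_1(Z),\qquad \mathbb ET_n(W_n)=0. \tag{5}$$

### B.1 Displacement of an Euler trajectory

Put $\Psi_k(w)=-\log\mathbb E\,e^{-(w-\theta_kY)^2/2}$ and $h=1+2\log(K-1)$.

**Lemma 1.** *For $1\le k\le n$ and $u=\sigma_kw$,*
$$(m_k(w)-u)^2\le2\sigma_k^2\Psi_k(w)\le u^2+V,\qquad |T_k(w)-u|\le\sigma_k\sqrt{2h\Psi_k(w)}.$$

*Proof.* The Gibbs variational formula gives
$$2\sigma_k^2\Psi_k(w)=\min_\nu\big\{\mathbb E_\nu(u-Y)^2+2\sigma_k^2\mathrm{KL}(\nu\|\mu)\big\}.$$
The minimizer is the posterior, whose mean is $m_k(w)$. Jensen's inequality and the competitor $\nu=\mu$ give the first two inequalities.

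Now follow (4) from $u_k=u$. Abbreviate $m_i=m_i(w_i)$, and put $D_i^2=2\sigma_i^2\Psi_i(w_i)$ and $D_{n+1}=0$. Use the posterior at step $i$ as a competitor at step $i+1$. Since $u_{i+1}-m_i=\rho_i(u_i-m_i)$ and $\sigma_{i+1}\le\sigma_i$,
$$D_{i+1}^2\le D_i^2-(1-\rho_i^2)(u_i-m_i)^2.$$
For $i=n$, this is the first inequality of the lemma. Summing gives $\sum_{i\ge k}(1-\rho_i)(u_i-m_i)^2\le D_k^2$. Also, $\sum_{i\ge k}(1-\rho_i)\le1+\log(\sigma_1/\sigma_n)=h$. Cauchy–Schwarz yields
$$|T_k(w)-u|\le\sum_{i\ge k}(1-\rho_i)|u_i-m_i|\le\sqrt h\,D_k.\qquad\square$$

### B.2 The first step

Lemma 1 implies $|T_1(w)|\le2\sqrt h(\sigma_1|w|+\sqrt V)$, where $\sigma_1=K-1$. If $V\ge\sigma_1^2$, then
$$|\mathcal R(Y)|\le4\sqrt{hV}\le4\sqrt h\,V/\sigma_1,$$
and Theorem 1(a) follows. Assume from now on that $V<\sigma_1^2$.

Let $f(y)=\int T_1(w)\phi(w-y)\,dw$. The functions $f,f',f''$ are bounded in absolute value by $C\sqrt h\,\sigma_1(1+|y|)$. Taylor's theorem for $|y|\le1$ and linear growth for $|y|>1$ give
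$$|f(y)-f(0)-f'(0)y|\le C\sqrt h\,\sigma_1y^2.$$
Substitute $y=\theta_1Y$ and take expectations to obtain
$$|\mathbb ET_1(W_1)-\mathcal R(Y)|\le C\sqrt h\,V/K. \tag{6}$$

### B.3 Local error in the distribution function

Let $F_k(w)=\mathbb E\Phi(w-\theta_kY)$ be the distribution function of $W_k$. For $1\le k<n$, put $\ell_k(w)=F_{k+1}(G_k(w))-F_k(w)$. Integration by parts and the identity $T_k=T_{k+1}\circ G_k$ give
$$\mathbb ET_k(W_k)-\mathbb ET_{k+1}(W_{k+1})=\int\ell_k\,dT_k. \tag{7}$$
On the uniform grid,
$$\Delta_k=\frac K{(K-k)(K-k-1)}\le K,\qquad \eta_k:=\frac{\Delta_k}{\theta_k}=\frac K{k(K-k-1)}\le3.$$
Set $\Lambda=50\log(K+B)$, $R=\sqrt{8\Lambda}$, and $\iota=e^{-\Lambda/5}=(K+B)^{-10}$.

**Lemma 2.** *If $\Psi_k(w)>\Lambda$, then $|\ell_k(w)|\le2\iota$. Otherwise, with $\chi=\mathbf 1\{|w-\theta_kY|\le R\}$,*
$$|\ell_k(w)|\le C\Lambda\min\big\{\eta_k^2\,\mathbb E\chi,\ \Delta_k^2\,\mathbb E[(Y^2+V)\chi]\big\}+C\iota .$$

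*Proof.* Drop the index $k$ and write $m=m_k(w)$ and $u=\sigma w$. Put
$$z=w-\theta Y,\qquad \bar z=w-\theta m,\qquad \xi=z-\bar z=\theta(m-Y).$$
Then $\ell=\mathbb E[\Phi(z+\eta\xi)-\Phi(z)]$ and $\mathbb E[\xi\phi(z)]=0$. Lemma 1 gives $|\bar z|\le\sqrt{2\Psi}$.

*Low density.* Suppose $\Psi>\Lambda$. If $|z|\ge\frac78\sqrt{2\Psi}$, then $z+\eta\xi=(1+\eta)z-\eta\bar z$ has the sign of $z$ and magnitude at least
$$(1-\eta/7)|z|\ge\tfrac12\sqrt{2\Psi}.$$
The integrand is then at most $e^{-\Psi/4}$ in absolute value. By the definition of $\Psi$, the complementary event has probability at most $e^{-\Psi+49\Psi/64}$. Thus $|\ell|\le2e^{-\Psi/5}\le2\iota$.

*High density.* Suppose $\Psi\le\Lambda$, so that $|\bar z|\le R/2$. We bound the expectation of
$$\Phi(z+\eta\xi)-\Phi(z)-\eta\xi\phi(z).$$
When $|z|>R$, the increment $\xi$ has the sign of $z$, and $|\xi|\le2|z|$. The expression is then at most $\bar\Phi(|z|)+6|z|\phi(z)\le C\iota$ in absolute value. When $|z|\le R$, Taylor's theorem bounds it by
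$$\tfrac12\eta^2\xi^2\sup_{0\le r\le\eta}|\phi'(z+r\xi)|. \tag{8}$$
Since $|\xi|\le2R$ and $|\phi'|\le1$, the first bound in the minimum follows.

For the second bound, use $\eta\xi=\Delta(m-Y)$ and split according to the sign of $z\xi$.

If $z\xi\ge0$, then $|z+r\xi|\ge|z|$, so the supremum in (8) is at most $(1+|z|)\phi(z)$. The posterior mean minimizes weighted squared error, and hence
$$\mathbb E[(Y-m)^2\phi(z)]\le\mathbb E[Y^2\phi(z)]\le\mathbb E[Y^2\chi]+B^2e^{-4\Lambda}.$$
This case contributes at most $C\Lambda\Delta^2\mathbb E[Y^2\chi]+C\iota$.

If $z\xi<0$, then $Y$ lies between $u$ and $m$. By Lemma 1,
$$|Y-m|=|m-u|-|Y-u|\le|u|+\sqrt V-|Y-u|\le|Y|+\sqrt V.$$
This case contributes at most $\Delta^2\mathbb E[(Y^2+V)\chi]$. $\square$

### B.4 Proof of Theorem 1(a)

Fix $y$ and consider the compact set
$$\{w:\Psi_k(w)\le\Lambda,\ |w-\theta_ky|\le R\}.$$
If it is nonempty, apply Lemma 1 at its smallest and largest points. Since $T_k$ is monotone, the $dT_k$-measure of the set is at most
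$$2\sigma_k(R+\sqrt{2h\Lambda})\le C\sigma_k\Lambda.$$
The total mass of $dT_k$ is at most $2B$. Lemma 2 and Fubini's theorem therefore give
$$\int|\ell_k|\,dT_k\le C\Lambda^2\sigma_k\min\{\eta_k^2,\Delta_k^2V\}+CB\iota.$$
For $k\le K/2$, we have $\sigma_k\Delta_k^2\le64/(Kk)$. For $k>K/2$, we have $\sigma_k\eta_k^2\le32/(K(K-k))$. Summing over $1\le k<n$ gives at most
$$C\Lambda^2\log K\,(1+V)/K+CKB\iota\le C\Lambda^3(1+V)/K.$$
Combine this with (5)–(7) and undo the scaling. $\square$

## C LOWER BOUNDS FOR ONE BACKUP

For the target $Y_b$, put $a_k=b\theta_k$, $\delta_k=a_{k+1}-a_k$, and
$$M(a,w)=\tanh\big(aw-\tfrac12\log3\big).$$
Recursion (3) becomes $w_{k+1}=w_k+\delta_kM(a_k,w_k)$, with endpoint $bM(a_n,w_n)$. The true mean is $-b/2$.

### C.1 The separating trajectory

For $a\ge0$, define $\omega(a)$ as the unique solution of
$$\bar\Phi(a-\omega)=3\bar\Phi(a+\omega). \tag{9}$$
It is the $3/4$-quantile of $Z+aY_b/b$. In particular, $\omega(0)=\Phi^{-1}(3/4)$.

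**Lemma 3.** *We have $\omega'=M(a,\omega)$, $0\le a\omega\le\frac12\log3$, and $\omega''\ge c(1+a)^{-3}$.*

*Proof.* Equation (9) forces $\omega>0$. Let
$$r(x)=\frac{\bar\Phi(x)}{\phi(x)}=\int_0^\infty e^{-xz-z^2/2}\,dz,\qquad r_\pm=r(a\pm\omega).$$
Differentiating (9), and then using (9) again, gives
$$\omega'=\frac{\phi(a-\omega)-3\phi(a+\omega)}{\phi(a-\omega)+3\phi(a+\omega)}=M(a,\omega)=\frac{r_+-r_-}{r_++r_-}<0.$$
Thus $a\omega\le\frac12\log3$, $|\omega'|\le1/2$, and $\omega\le\omega(0)<1$. Since $r'(x)=xr(x)-1$,
$$\omega''=(1-\omega'^2)(\omega+a\omega')=(1-\omega'^2)\,\frac{r'(a+\omega)-r'(a-\omega)}{r_++r_-}. \tag{10}$$
For $x\ge-1$, the integral representation gives
$$\frac c{2+x}\le r(x)\le\frac C{2+x},\qquad r''(x)\ge\frac c{(2+x)^3}.$$
Equation (9) also says that $\log3=\int_{a-\omega}^{a+\omega}dx/r(x)$, so $\omega\ge c/(1+a)$. Substituting these bounds into (10) proves the claim. $\square$

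### C.2 Accumulation of the Euler errors

Define
$$\kappa=\min\Big\{1,\sum_{k<n:\ a_k<1}\min(\delta_k,1)^2\Big\}.$$

**Lemma 4.** *If $a_n\ge C\log^4(e/\kappa)$, then $\mathbb EY_b-\mathcal R(Y_b)\ge c\kappa b$.*

*Proof.* By Lemma 3, the tangent error satisfies
$$\tau_k:=\omega(a_{k+1})-\omega(a_k)-\delta_k\omega'(a_k)\ge\frac{c\,\delta_k\min(\delta_k,1)}{(1+a_k)^3}.$$
The signed distance $d_k=\omega(a_k)-w_k$ obeys
$$d_{k+1}=d_k+\delta_k\big[M(a_k,\omega(a_k))-M(a_k,w_k)\big]+\tau_k. \tag{11}$$
Once $d_k$ is nonnegative, it is nondecreasing. Let $j$ be the first index with $a_j\ge1$.

*Crossing the separating trajectory.* If $d_k\le0$, then (11) gives $d_{k+1}\ge(1+a_k\delta_k)d_k+\tau_k$. Put $\Pi_k=\prod_{i<k}(1+a_i\delta_i)$. For $k<j$, we have $\Pi_k\le e^{a_k^2/2}\le2$ and $\Pi_{k+1}\le2(1+\delta_k)$. Hence there is an absolute $c_1\in(0,1]$ with
$$\tau_k/\Pi_{k+1}\ge2c_1\min(\delta_k,1)^2 .$$

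It follows that $d_0\ge-2c_1\kappa$ implies $d_j\ge0$. Otherwise all of $d_0,\dots,d_j$ would be negative, and summing would give $d_j/\Pi_j\ge d_0+2c_1\kappa\ge0$. Every Euler map has slope at least one. Therefore
$$w_0\le\omega(0)+c_1\kappa\quad\Longrightarrow\quad d_j\ge c_1\kappa. \tag{12}$$

*Moving away from it.* Assume the event in (12). For $k\ge j$, we have $a_k\ge1$ and $a_k\omega(a_k)-\frac12\log3\in[-\frac12\log3,0]$. The bracket in (11) is thus at least $c\min(d_k,1)$.

Let $A=C_1\log(e/\kappa)$ for a large absolute $C_1$. The hypothesis ensures $a_n\ge A$. There are three cases.

1. If $a_j>2$, then $\delta_{j-1}>1$. Hence $\kappa=1$ and $d_n\ge c_1$.
2. If some $k\ge j$ has $a_k<A$ and $\delta_k>1$, then $d_n\ge\tau_k\ge c/A^3$.
3. Otherwise, steps of length at most one cover $[2,A]$. Each multiplies $d_k$ by at least $e^{c\delta_k}$ while $d_k<1$. Hence $d_n\ge\min\{1,c_1\kappa e^{c(A-2)}\}\ge c_1$.

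In every case $d_n\ge c/A^3$. Since $a_n\omega(a_n)\le\frac12\log3$,
$$M(a_n,w_n)\le-1+2e^{-2a_nd_n}.$$

*Taking the mean.* The event in (12) has probability at least $3/4+c_2\kappa$ for an absolute $c_2>0$. A sufficiently large constant in the hypothesis gives $2e^{-2a_nd_n}\le c_2\kappa$ on that event. Off the event, use $M\le1$. Then
$$\mathbb EM(a_n,w_n)\le-\tfrac12-2c_2\kappa+c_2\kappa.\qquad\square$$

### C.3 Proof of Theorem 1(b) and (c)

In both parts $a_n=b/\sigma_{K-1}\ge1$. The steps with $a_k<1$ therefore cover $[0,1]$, and
$$\sum_{a_k<1}\min(\delta_k,1)\ge1. \tag{13}$$
Cauchy–Schwarz gives $\kappa\ge1/K$. Lemma 4 now proves (c).

For the uniform grid, put $\lambda=b/s$. Then $a_k=\lambda k/(K-k)$ and
$$\delta_k\ge\frac{(a_k+\lambda)^2}{\lambda K}.$$
In particular, (13) gives $\kappa\ge\min\{1,\lambda/K\}$.

If a step with $a_k<1/2$ has length at least $1/4$, then $\kappa\ge1/16$. Otherwise, the steps with $a_k\in[1/2,1)$ cover $[3/4,1]$, and $\kappa\ge\frac14\min\{1,1/(4\lambda K)\}$. Thus
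$$\kappa\ge c\min\{1,(\lambda+1/\lambda)/K\}.$$
Since $a_n=\lambda(K-1)\ge1$, this implies $\kappa\ge c/a_n$. The hypothesis of Lemma 4 therefore holds once $a_n\ge C$, which proves (b). $\square$

## D ERROR PROPAGATION

### D.1 Proof of the upper bound in Theorem 2

The bound $2H$ is immediate. Let $\alpha=C_0\log^3(3K)/K$, where $C_0\ge1$ is the constant in Theorem 1(a). If $\alpha H/s>1/4$, the immediate bound suffices.

Assume $\alpha H/s\le1/4$, so that $H/s\le K$. Every target is within $2H$ of its mean. A target of variance $V$ therefore has bias at most $\alpha(s+V/s)$.

Fix $N$, run the chain $x_0,x_1,\dots$ from any state, and put $f_j=q_{N-j}(x_j)$. For $j<N$, define
$$\beta_j=f_j-g(x_j)-\gamma\mathbb E[f_{j+1}\mid x_j],\qquad V_j=\mathrm{Var}(\gamma f_{j+1}\mid x_j).$$
Then $|\beta_j|\le\alpha(s+V_j/s)$. With $S=\mathbb E\sum_{j<N}\gamma^j|\beta_j|$, unrolling the recursion gives
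$$|q_N(x_0)-Q(x_0)|\le S+2\gamma^NH.$$
Since $|f_j|\le H$,
$$V_j=\gamma^2\mathbb E[f_{j+1}^2\mid x_j]-(f_j-g(x_j)-\beta_j)^2\le\gamma\mathbb E[f_{j+1}^2\mid x_j]-f_j^2+2H(1+|\beta_j|).$$
Multiply by $\gamma^j$, take expectations, and sum. The squares telescope, leaving $\mathbb E\sum_{j<N}\gamma^jV_j\le3H^2+2HS$. Hence
$$S\le\alpha(sH+3H^2/s)+(2\alpha H/s)S.$$
The last coefficient is at most $1/2$, so $S\le2\alpha(sH+3H^2/s)$. Let $N\to\infty$. $\square$

### D.2 Repeating a biased gamble

**Lemma 5.** *Let $H\ge2$, and fix any source scale and grid. Suppose a finitely supported $\xi$ has mean zero, $|\xi|\le\sqrt H/8$, and $|\mathcal R(\gamma\xi)|\ge\beta_0>0$. Then on some finite chain, (2) converges from every initialization to a unique fixed point with error at least $\frac H4\min\{\beta_0,1/2\}$.*

*Proof.* By continuity, we may shrink $\xi$ until $\beta=\mathcal R(\gamma\xi)$ satisfies $|\beta|=\min\{\beta_0,1/2\}$.

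The states are the pairs $(j,y)$ reachable by a walk that starts at $(0,0)$ and moves from $(j,y)$ to $(j+1,y+\xi)$, with independent increments. A state is absorbing if $j=J:=\lfloor H\rfloor$ or $|y|>H/4$. Give absorbing states utility $y/H$ and all other states utility $y/H-\beta$. These utilities are bounded by one.

Translation equivariance shows that $q(j,y)=y$ is a fixed point of (2). At absorbing states, the iteration is a scalar $\gamma$-contraction. The rest of the chain is acyclic. Continuity and backward induction give convergence to $q$ from every initialization.

The ordinary Bellman residual $q-g-\gamma Pq$ equals $\beta$ at nonabsorbing states and zero elsewhere. With $\zeta$ the absorption time,
$$q(0,0)-Q(0,0)=\beta\,\mathbb E\sum_{j<\zeta}\gamma^j.$$
By Kolmogorov's maximal inequality, the walk leaves $[-H/4,H/4]$ within $J$ steps with probability at most $J(H/64)/(H^2/16)\le1/4$. Since $J\ge H/2$, the expectation is at least $\frac34(1-e^{-1/2})H\ge H/4$. $\square$

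### D.3 Proof of Theorem 3

Take $b=\sqrt H/24$ and $\xi=(Y_b-\mathbb EY_b)/\gamma$. Since $\gamma\ge1/2$, we have $|\xi|\le3b=\sqrt H/8$. The condition on $\sigma_{K-1}$ allows us to apply Theorem 1(c), which gives $|\mathcal R(\gamma\xi)|\ge c\sqrt H/K$. Lemma 5 completes the proof. $\square$

### D.4 Proof of the lower bound in Theorem 2

The assumption $s\le K$ gives $\sigma_{K-1}\le2$. For large $H$, Theorem 1(b) therefore applies to every $b\ge\sqrt H/24$.

With $\xi$ as in Appendix D.3, it gives $|\mathcal R(\gamma\xi)|\ge cs/K$. Lemma 5 yields $\mathcal E\ge csH/K$.

Next take a zero-utility root with two absorbing successors, of utilities $1$ and $-1$ and probabilities $1/4$ and $3/4$. The iteration converges from every initialization, and the limiting target at the root is $Y_{\gamma H}$. Theorem 1(b) yields $\mathcal E\ge c\min\{H,H^2/(sK)\}$.

The larger of these two bounds proves the claim. $\square$

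## E THE LONG-HORIZON READOUT

### E.1 Proof of Proposition 1

Let $I$ be the set of points within distance $\Gamma$ of the segment joining $\mathbb EY$ and $y_*$. For $u\in I$ and any other atom $y$, the triangle inequality gives
$$|u-y|\ge|u-y_*|+2\Gamma.$$
At every noise level $\sigma\le\sigma_1$, the likelihood ratio of $y$ to $y_*$ is therefore at most $e^{-2\Gamma^2/\sigma^2}\le\varepsilon^4$. The posterior mean at $u$ is within $D\varepsilon^4/p_*\le\Gamma$ of $y_*$, so it lies in $I$.

By (4), a trajectory with $u_1\in I$ remains in $I$ and ends within $D\varepsilon^4/p_*$ of $y_*$. The probability that $u_1\notin I$ is at most $2\bar\Phi(\Gamma/\sigma_1)\le\varepsilon$. On that event the endpoint is within $D$ of $y_*$. $\square$

### E.2 Proof of Corollary 1

For (a), the limiting target equals $-\gamma H$ with probability $p$ and zero otherwise. Apply Proposition 1 with $y_*=0$, $D=\gamma H$, $p_*\ge1/2$, and $4\Gamma=(1-2p)\gamma H$.

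For (b), let a zero-utility state $x$ have four equally likely successors. Two are absorbing, with utilities $\pm1/8$. The other two begin deterministic paths of $\lceil H\rceil$ states, with utilities $\pm1$, that return to $x$. By symmetry, $Q(x)=0$.

Put $\lambda=\gamma^{\lceil H\rceil}$, which lies in $[1/8,1/e]$ for $H\ge2$. The readout is exact on deterministic transitions. Fixed points of (2) therefore correspond to solutions $z=q(x)$ of $z=f(z)$, where
$$f(z)=\mathcal R(\gamma Y^z),\qquad Y^z\text{ is uniform on }\{\pm H/8,\ \pm(1-\lambda)H+\lambda z\}.$$

For $z\in[H/32,H/4]$, the mean of $Y^z$ is $\lambda z/2\in[H/512,H/16]$. The nearest atom is $H/8$, with margin at least $H/256$. Apply Proposition 1 to $\gamma Y^z$ with $p_*=1/4$, $D\le2H$, and $4\Gamma=H/512$. Once $H/\sigma_1$ exceeds an absolute constant,
$$|f(z)-\gamma H/8|\le H/32.$$
Thus the continuous function $f$ maps $[H/32,H/4]$ into itself and has a fixed point $z_*$ there. Since $f$ is odd, $-z_*$ and $0$ are also fixed points. $\square$
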